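# Limits of spatial depth weighting in robust multivariate regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Breakdown point; energy inequality; LASSO; spatial depth; trimming.

*MSC 2010:* Primary 62G35; secondary 62J05, 62J07

*Abstract:* Two limits are established for regression estimators that weight the observations by their spatial depths. First, fix the joint dimension $d$ of predictors and responses, and discard a proportion $0<\tau\le4/5$ of least deep observations. For every $d\ge10$ the smallest breakdown point over samples in general position converges, as the sample grows, to $\tau(1-c^2)/(3-c^2)$. Here $2c$ is the mean distance between two uniform points on the unit sphere of $\mathbb R^{d-1}$. The dimension ten is critical: for $3\le d\le9$ the worst case is strictly below this formula. Second, consider Gaussian data whose effective dimension grows faster than the sample size. With probability tending to one, contaminating slightly more than a fifth of the sample can give all the clean observations and an arbitrarily remote vertical outlier exactly the same depth. For such data no permutation equivariant weights computed from the spatial depths, monotone or not, and no choice of positive penalty give the weighted LASSO a limiting breakdown point above $1/5$. Trimming at the median depth, with a fixed penalty, attains this bound.

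## 1. INTRODUCTION

Consider observations $z_i=(y_i^\top,x_i^\top)^\top$, $1\le i\le n$, from a linear model with a response in $\mathbb R^q$ and a predictor in $\mathbb R^p$, and put $d=p+q$. Given weights $w_i\ge0$ and a penalty $\lambda\ge0$, the intercept and the slope matrix are estimated by

$$
(\hat\alpha,\hat B)\in\arg\min_{\alpha,B}\ \sum_{i=1}^n w_i\|y_i-\alpha-B^\top x_i\|^2+\lambda\|B\|_{l_1}.\tag{1}
$$

Let $u(z)=z/\|z\|$, with $u(0)=0$. The spatial depth (SPD) of $z_i$ in the sample (Vardi & Zhang, 2000; Serfling, 2002) is

$$
\delta_i=1-\|S_i\|/n,\qquad S_i=\sum_{j=1}^n u(z_i-z_j).
$$

Dutta & Genton (2017) proposed to compute the weights in (1) from these depths, giving full weight to the deeper half of the sample. They used least squares for $p<n$ and the LASSO for sparse data. SPD is attractive here because it is cheap to evaluate and remains informative when $p>n$. We ask what breakdown point this method guarantees, and whether better weights could raise it.

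The closest earlier results concern a fixed depth threshold $\delta$. Dang & Serfling (2010) showed that the masking breakdown point of the resulting outlier identifier is essentially $\delta/2$, and Konen & Paindaveine (2025) obtained the corresponding value for spatial quantiles and depth regions. Dutta & Genton (2017) describe the robustness of their SPD estimator through the first of these results. Their threshold, however, is the median of the contaminated depths. Outliers can lower it, and the fixed threshold theory does not say by how much. Breakdown points for trimming by halfspace and projection depth were studied by Donoho & Gasko (1992) and Zuo (2006).

In fixed dimension we reduce the question to an extremal problem for spatial ranks, which we solve for all $d\ge10$. The least favourable sample consists of a tight core and a ring, that is, a sphere lying in a hyperplane. For $3\le d\le9$ the ring is no longer least favourable. For Gaussian data of high effective dimension we show that contamination can forge the depths themselves, which gives a sharp bound for all weighting rules at once.

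Section 2 treats trimming in fixed dimension. Section 3 treats arbitrary weights for sparse data, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. SPATIAL DEPTH TRIMMING IN FIXED DIMENSION

### 2.1. Weighting Rules

A *weighting rule* is any map from $(\delta_1,\ldots,\delta_n)$ to nonnegative weights, not all zero, that gives equal weights to equal depths. Every permutation equivariant map has the last property. The breakdown point (BP) of (1) at a sample is the smallest $m/n$ such that replacing $m$ observations can make $(\hat\alpha,\hat B)$ arbitrarily large (Donoho & Huber, 1983). Our results hold for any selection among the minimizers. A sample is in *general position* if any $p+1$ of its predictor vectors are affinely independent.

Let $e\in\mathbb R^d$ be the unit vector along the first response coordinate, so that $te$ is a vertical outlier for large $t$. With $\bar y_w$ and $\bar x_w$ denoting weighted means, every minimizer satisfies

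$$
\hat\alpha+\hat B^\top\bar x_w=\bar y_w.\tag{2}
$$

The smooth weights of Dutta & Genton (2017) are positive at positive depths, and $\delta_i\ge1/n$ always. The weight of $te$ therefore stays bounded away from zero as $t\to\infty$, and (2) shows that the BP is $1/n$. This weight is extremely small for their tuning, so it is more informative to study the 0–1 rule that their weights approximate:

$$
w_i=I\{\delta_i\ge\delta_{(r+1)}\},\qquad \delta_{(1)}\le\cdots\le\delta_{(n)}.\tag{3}
$$

Observations with $w_i=1$ are called *retained*. The median cutoff corresponds to $r=\lfloor n/2\rfloor$.

### 2.2. An Inequality for Spatial Ranks

For $k\ge2$ let $\theta,\theta'$ be independent and uniform on the unit sphere of $\mathbb R^k$, and define

$$
c_k=\tfrac12E\|\theta-\theta'\|=\frac{\Gamma(k/2)\,\Gamma(k-1)}{\Gamma\{(k-1)/2\}\,\Gamma(k-1/2)},\qquad \gamma_k=\frac{1-c_k^2}{3-c_k^2}.
$$

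The $c_k$ increase to $1/\sqrt2$, so the $\gamma_k$ decrease to $1/5$.

Remote outliers add almost the same vector $V$ to $S_i$ for every bounded observation. The next result limits how outlying such a shift can make a whole group of points.

**Proposition 1** *Suppose that either (i) $d\ge3$ and $c=c_d$, or (ii) $d\ge10$ and $c=c_{d-1}$. Put $s=(1-c^2)/2$. For any $z_1,\ldots,z_a\in\mathbb R^d$ and any $V\in\mathbb R^d$ with $\|V\|\le as$,*

$$
\min_{1\le i\le a}\Big\|\sum_{j=1}^a u(z_i-z_j)+V\Big\|\le a(1-s).
$$

Case (i) follows quickly from the bound of Buja et al. (1994) on the mean distance under a second moment constraint. Case (ii) is the main step. It is asymptotically an equality when $\|V\|=as$ and the points are spread evenly over a ring orthogonal to $V$. Its proof uses the classical device of comparing mean distances with those of a candidate extremal distribution, applied here to a projective transform of the ranks.

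### 2.3. Breakdown Point

Let $\beta_n$ be the smallest BP of the estimator defined by (1) and (3), over all samples of size $n$ in general position in $\mathbb R^d$.

**Proposition 2** *Fix $p,q\ge1$ and $\lambda\ge0$, and let $n\to\infty$ with $r/n\to\tau\in(0,4/5]$.*

*(i) If $d\ge10$, then $\beta_n\to\tau\gamma_{d-1}$.*

*(ii) If $3\le d\le9$, then $\tau\gamma_d\le\liminf\beta_n\le\limsup\beta_n<\tau\gamma_{d-1}$.*

The guarantee behind these limits holds for finite samples. For $d\ge10$ the retained observations stay bounded whenever at most $(r+1)\gamma_{d-1}$ observations are replaced. For $d\ge3$ the same is true with $\gamma_d$.

The upper bounds use vertical outliers only. One of them is placed at $te$ and the others at $2te$, so that the first lies between two groups and has substantial depth. The clean sample has a core whose only role is to push the ring outwards in the depth ordering. For $d\le9$ it pays to move a few ring points to the axis of the ring.

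Table 1 gives the values for the median cutoff. The univariate mean with half of the data trimmed has a BP of about $1/4$, so the multivariate guarantee is less than half as large.

TABLE 1: Worst-case BP for $\tau=1/2$ as $n\to\infty$, rounded to four decimals.

| $d$ | 3 | 5 | 9 | 10 | 11 | 20 |
|---|---|---|---|---|---|---|
| Lower bound | 0.1087 | 0.1047 | 0.1024 | 0.1024 | 0.1022 | 0.1011 |
| Upper bound | 0.1146 | 0.1061 | 0.1028 | 0.1024 | 0.1022 | 0.1011 |

## 3. ARBITRARY WEIGHTS FOR SPARSE DATA

### 3.1. Forged Depths

Proposition 2 concerns one rule and specially arranged samples. We now allow every rule and take the clean data from the model. Let $z_1,\ldots,z_n$ be independent $N_d(\mu,\Sigma)$, where all parameters may vary along a sequence, and assume that

$$
d_*/n\to\infty,\qquad d_*=\operatorname{tr}(\Sigma)/\|\Sigma\|.\tag{4}
$$

Here $\|\cdot\|$ is the operator norm. Suppose, for example, that the slope matrix and the error covariance have bounded norms, and that the eigenvalues of the predictor covariance are bounded away from zero and infinity. Then (4) holds if $p/n\to\infty$.

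**Proposition 3** *Assume (4). Suppose that either $n\to\infty$ and $m=\lfloor\varepsilon n\rfloor$ with $1/5<\varepsilon<1/2$, or $n\ge4$ is fixed and $m=\lceil(n+4)/5\rceil$. With probability tending to one, there are vectors $b_t$, converging as $t\to\infty$ to some $b$ with $\langle b,e\rangle>0$, that have the following property for all large $t$. If the last $m$ observations are replaced by $te$ and $m-1$ copies of $tb_t$, then $z_1,\ldots,z_{n-m}$ and $te$ all have exactly the same spatial depth.*

High-dimensional samples resemble a regular simplex (Hall, Marron, & Neeman, 2005), and their spatial depths approach $1-1/\sqrt2$ (Dutta & Ghosh, 2015). Approximate equality is not enough against an arbitrary rule, which may respond to any difference between depths. The proof uses the direction of $b_t$ to cancel the differences among the clean observations, and its length to match the depth of $te$.

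A related degeneracy is known for affine invariant weights, which must be constant on affinely independent data (Tyler, 2010). SPD avoids that degeneracy on clean data. Proposition 3 shows that contamination can impose a similar one.

### 3.2. The Best Breakdown Point

**Proposition 4** *Assume the Gaussian model and (4).*

*(i) Let $m$ be as in Proposition 3. With probability tending to one, the estimator (1) has BP at most $m/n$, simultaneously for all weighting rules and all data-dependent choices of $\lambda>0$.*

*(ii) Let $n\to\infty$ and $r/n\to\tau\in(1/5,1)$, and fix $\lambda>0$. Then the BP under rule (3) converges in probability to $1/5$.*

Thus $1/5$ is the best limiting BP that SPD weights can give in this model, and the 0–1 version of the median rule already attains it. Part (i) covers weights that are discontinuous, nonmonotone, or designed with knowledge of the clean sample. It also covers a penalty chosen by robust cross-validation.

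By comparison, sparse least trimmed squares with subset size $h$ and a fixed positive penalty has BP $(n-h+1)/n$ (Alfons, Croux, & Gelper, 2013). The ceiling of $1/5$ therefore comes from the spatial depths, and is not inherent in sparse regression.

## 4. CONCLUSIONS

We have found the limiting worst-case BP of regression trimmed by SPD in every dimension $d\ge10$, for trimming proportions up to $4/5$. We have also found the best limiting BP of any SPD weighting for Gaussian data under (4).

Several questions remain. For $3\le d\le9$ we have only the bounds in Proposition 2, and $d=2$ is not treated. We do not know whether the bound for arbitrary rules persists when $d_*$ is of order $n$ or smaller. Our results concern unstandardized SPD and the first, depth-weighted fit. They do not cover a subsequent re-weighting by residuals.

## APPENDIX

For a set of indices $A$ write $S_i^A=\sum_{j\in A}u(z_i-z_j)$. We use two published inequalities. For independent $X,X',Y,Y'$ in $\mathbb R^d$ with finite means, $X\sim X'$ and $Y\sim Y'$,

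$$
E\|X-X'\|+E\|Y-Y'\|\le2E\|X-Y\|\tag{A1}
$$

(see Székely & Rizzo, 2013). For $d\ge3$, Buja et al. (1994) proved that

$$
E\|X-X'\|\le2c_d\,(E\|X\|^2)^{1/2}.\tag{A2}
$$

Applying (A1) to the uniform laws on a sphere and on its equator gives $c_{k-1}\le c_k$. Jensen's inequality gives $c_k^2\le1/2$. We also need

$$
c_8^2<0.483,\qquad c_9=896/1287,\qquad c_{10}^2<0.4864 .
$$

Lemmas 1 and 2 are stated and proved at the end.

**Proof of Proposition 1.** Put $g_i=a^{-1}\sum_ju(z_i-z_j)$ and $V_0=V/a$, and note that $c^2+s^2=(1-s)^2$. Since $u$ is odd, $\sum_ig_i=0$, and for any vectors $\xi_i$,

$$
\frac1a\sum_i\langle g_i,\xi_i\rangle=\frac1{2a^2}\sum_{i,j}\langle u(z_i-z_j),\xi_i-\xi_j\rangle\le\frac1{2a^2}\sum_{i,j}\|\xi_i-\xi_j\|.\tag{A3}
$$

In case (i), take $\xi_i=g_i$ and apply (A2). This gives $a^{-1}\sum_i\|g_i\|^2\le c^2$. Hence $a^{-1}\sum_i\|g_i+V_0\|^2\le c^2+s^2=(1-s)^2$.

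In case (ii), suppose that $\|g_i+V_0\|>1-s$ for every $i$. Let $\theta$ be uniform on the unit sphere of a hyperplane through the origin orthogonal to $V_0$. Set $\eta_i=c+\langle g_i,V_0\rangle/c$, so that the $\eta_i$ have average $c$. By Lemma 1, $\eta_i>0$, and $\xi_i=g_i/\eta_i$ satisfies

$$
E\|\xi_i-\theta\|<\eta_i+\|g_i\|^2/\eta_i .
$$

Now (A3), followed by (A1) for $\theta$ and the empirical law of the $\xi_i$, gives

$$
\frac1a\sum_i\frac{\|g_i\|^2}{\eta_i}\le\frac1a\sum_iE\|\xi_i-\theta\|-c<\frac1a\sum_i\frac{\|g_i\|^2}{\eta_i}.
$$

This is a contradiction. □

**Proof of Proposition 2.** *Step 1: escaping observations.* Fix a sample and replace $m$ observations. Suppose that along some sequence of replacements a retained observation tends to infinity. After passing to a subsequence we may assume the following:

- A fixed set $I$ of $m'\le m$ observations diverges, $u(z_l)$ converges for each $l\in I$, and all other observations stay bounded.
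- A fixed $l_0\in I$ is retained.
- A fixed set $J$ of $r$ indices other than $l_0$ satisfies $\|S_i\|\ge\|S_{l_0}\|$ for $i\in J$.

The $n-m'$ bounded observations contribute asymptotically equal unit vectors to $S_{l_0}$, and there are $m'-1$ other nonzero terms at most. With $V=-\sum_{l\in I}\lim u(z_l)$ we therefore have $\|V\|\le m'$ and

$$
\|S_i\|\ge n-2m'+1-o(1)\quad(i\in J),\qquad S_i=S_i^{I^c}+V+o(1)\quad(i\notin I).\tag{A4}
$$

*Step 2: lower bounds.* Take $c$ and $s$ from either case of Proposition 1, and put $\gamma=s/(1+s)=(1-c^2)/(3-c^2)$. Suppose that $m\le(r+1)\gamma$ and that a retained observation escapes.

Choose $A\subset J\setminus I$ of size $a=r-m'+1\ge1$. The inequality $m'\le(a+m')\gamma$ is equivalent to $m'\le as$. Exactly $n-r-1$ indices lie outside $A\cup I$. So (A4) gives, for all $i\in A$,

$$
\|S_i^A+V\|\ge n-2m'+1-(n-r-1)-o(1)=a+1-m'-o(1).
$$

Eventually the right side exceeds $a(1-s)$, contradicting Proposition 1. The retained observations are thus uniformly bounded.

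Comparison with $(\alpha,B)=0$ now bounds the minimum in (1). If $\lambda>0$, this bounds $\hat B$, and (2) bounds $\hat\alpha$. If $\lambda=0$, note that $\gamma\le\gamma_3=5/23$ and $\tau\le4/5$. For large $n$, at least $n-r-m\ge p+1$ clean observations are therefore retained. Their residuals are bounded, and general position bounds $(\hat\alpha,\hat B)$. This proves both lower bounds.

*Step 3: a family of samples.* From now on let $c=c_{d-1}$ and $s=(1-c^2)/2$. Fix $s'\in(0,1)$, $\pi_0\in[0,s')$ and $\phi\in(0,\pi/2)$. Choose $m$ with $m/r\to s'/(1+s')$ and put $a=r-m+1$, so that $m/a\to s'$. Define

$$
\rho_x=(1-\pi_0)c+\pi_0\cos\phi,\qquad \rho_y=s'-\pi_0\sin\phi>0 .
$$

The sample has four parts:

- A *ring* of $a-\lfloor\pi_0a\rfloor$ distinct points on the unit sphere of $e^\perp$, whose empirical law converges to the uniform law.
- A *pole* of $\lfloor\pi_0a\rfloor$ points at $-(\tan\phi)e$.
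- A *core* of $n-r-1$ points at $(\rho_y/\rho_x)e$.
- A further $m$ arbitrary points, which will be replaced.

Let $A$ be the union of the ring and the pole. Replace the last $m$ points by $te$ and $m-1$ copies of $2te$, and let $t\to\infty$. Then $\|S_i\|$ tends to $n-m+1$ for the copies of $2te$. For $te$ it tends to

$$
n-2m+1=(n-r-1)+a(1-s')+o(n).
$$

The outliers contribute $-me$ to $S_i$ for each $i\in A$.

By symmetry $Eu(\theta_0-\theta)=c\,\theta_0$ when $\theta$ is uniform on the unit sphere of $e^\perp$ and $\theta_0$ lies on it. The uniform law has no atoms, so the corresponding ring averages converge uniformly in $\theta_0$. At a ring point $\theta_0$ we obtain

$$
a^{-1}(S_i^A-me)=\rho_x\theta_0-\rho_ye+o(1).
$$

At a pole point the same vector is $-\{s'+(1-\pi_0)\sin\phi\}e+o(1)$. In both cases the core contributes $n-r-1$ unit vectors in the direction of the leading term.

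Perturb the sample slightly to put it in general position. For $i\in A$ this changes $S_i$ arbitrarily little, except that at a pole point the other pole points now contribute a vector of norm at most $\pi_0a$. Suppose that

$$
(\rho_x^2+\rho_y^2)^{1/2}>1-s'\quad\text{and, if }\pi_0>0,\quad s'+(1-\pi_0)\sin\phi-\pi_0>1-s'.\tag{A5}
$$

Then, for large $n$ and all large $t$, the $a$ points of $A$ and the $m-1$ copies of $2te$ are strictly less deep than $te$. There are $r$ such points, so $te$ is retained. Consequently $\bar y_w$ diverges while $\bar x_w$ stays bounded, and (2) gives breakdown. Thus (A5) implies

$$
\limsup\beta_n\le\tau s'/(1+s').
$$

*Step 4: upper bounds.* With $\pi_0=0$, condition (A5) holds for every $s'\in(s,1)$. This gives $\limsup\beta_n\le\tau\gamma_{d-1}$ and completes (i).

Now let $3\le d\le9$ and start from $s'=s$, $\pi_0=0$, where the first condition in (A5) is an equality. The derivative of $(\rho_x^2+\rho_y^2)/2$ with respect to $\pi_0$ at this point is $c(\cos\phi-c)-s\sin\phi$. When $\sin\phi=c^2$, it is positive exactly when

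$$
(1-c^4)^{1/2}>c(3-c^2)/2,\qquad\text{that is,}\qquad c^6-2c^4+9c^2-4<0.
$$

The last polynomial increases in $c^2$ and is negative at $c^2=0.483$. Since $c^2\le c_8^2<0.483$, the derivative is positive.

Choose $\sin\phi$ slightly larger than $c^2=1-2s$, and then choose $\pi_0>0$ small. Both inequalities in (A5) now hold strictly at $s'=s$. By continuity they hold for some $s'<s$, which proves (ii). □

**Proof of Proposition 3.** Put $h=n-m$, $k=m-1$ and $H=\{1,\ldots,h\}$. Write $R_i=S_i^H$, and let $P$ be the orthogonal projection onto $L=\operatorname{span}\{R_i:i\in H\}$. Both $h/n$ and $k/n$ are bounded away from zero. We work on the event in Lemma 2(a).

*Step 1: the direction.* Let $\bar R^2=h^{-1}\sum_i\|R_i\|^2$. By Lemma 2(a), the equations

$$
2\langle R_i,v_0\rangle=\|R_i\|^2-\bar R^2\qquad(i\in H)
$$

have a unique solution $v_0\in L$, because their right sides sum to zero. Parts (a) and (c) of the lemma give $\|v_0\|=o_P(n)$ and $\|Pe\|=o_P(1)$.

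With probability tending to one we can therefore choose a unit vector $\omega$ with $P\omega=(v_0-Pe)/k$. Since $\dim L^\perp\ge2$, we may take its component in $L^\perp$ at angle $1/d_*$ to $e-Pe$. Then

$$
\omega\notin L,\qquad 0<\langle\omega,e\rangle<1,\qquad\|\omega-e\|=o_P(1).
$$

As $P(e+k\omega)=v_0$, all the norms $\|R_i-e-k\omega\|$ have a common value $\rho$, and

$$
\rho^2=\bar R^2+\|e+k\omega\|^2=h(h-1)/2+m^2+o_P(n^2).
$$

Direct calculation gives

$$
\begin{aligned}
h(h-1)/2+m^2-(h-k)^2&=\{(h+1)(5m-n-4)+2\}/2,\\
(h+k)^2-h(h-1)/2-m^2&=(h-1)(h/2+2m-1).
\end{aligned}
$$

In either regime of the proposition, both expressions are at least a positive constant times $n^2$. Hence, with probability tending to one,

$$
\|he-k\omega\|<\rho<h+k.\tag{A6}
$$

*Step 2: the length.* Fix a sample with these properties, and put $\kappa=\langle\omega,e\rangle$. For $\ell>0$,

$$
\|he+k\,u(e-\ell\omega)\|^2=h^2+k^2+2hk\,\frac{1-\ell\kappa}{(1-2\ell\kappa+\ell^2)^{1/2}}.
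$$

The derivative in $\ell$ is $-2hk\ell(1-\kappa^2)(1-2\ell\kappa+\ell^2)^{-3/2}$, which is negative. The limits at zero and infinity are $(h+k)^2$ and $\|he-k\omega\|^2$. By (A6), some $\ell>0$ gives the value $\rho^2$. Set $b=\ell\omega$.

*Step 3: exact equality at finite distance.* For $i\in H$ define

$$
\Phi_i(\eta,v)=\|R_i+u(\eta z_i-e)+k\,u(\eta z_i-v)\|^2-\Big\|\sum_{j\in H}u(e-\eta z_j)+k\,u(e-v)\Big\|^2 .
$$

Let the outliers be $te$ and $k$ copies of $tv$. Then $\Phi_i(1/t,v)=0$ says precisely that $z_i$ and $te$ have equal depth. The map $\Phi=(\Phi_i)_{i\in H}$ is smooth near $(0,b)$ and vanishes at $(0,b)$.

We claim that its derivative in $v$ at this point is onto $\mathbb R^h$. By Step 2, the derivative in direction $\omega$ is a nonzero multiple of $\mathbf 1=(1,\ldots,1)^\top$. In a direction $v'\perp\omega$ it is

$$
-(2k/\ell)\,(\langle R_i,v'\rangle)_{i\in H}
$$

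plus a multiple of $\mathbf 1$. If a vector $(a_i)$ is orthogonal to all the displayed vectors, then $\sum_ia_iR_i$ is a multiple of $\omega$. Since $\omega\notin L$, this sum is zero, so $(a_i)$ is a multiple of $\mathbf 1$ by Lemma 2(a). The displayed vectors therefore span $\mathbf 1^\perp$, and the claim follows.

The implicit function theorem now gives $b_t\to b$ with $\Phi(1/t,b_t)=0$ for all large $t$. □

**Proof of Proposition 4.** (i) Use the samples of Proposition 3, with $te$ as observation $h+1$, and write $tb_t=(y_*^\top,x_*^\top)^\top$. Any rule gives one weight $w$ to the first $h+1$ observations and one weight $w'$ to the remaining $k$. These weights and $\lambda$ may depend on $t$. Suppose that the estimates stay bounded along a sequence $t\to\infty$. We may assume that one of the following three cases holds along the whole sequence.

If $w=0$, the minimizer is $\hat B=0$, $\hat\alpha=y_*$. This diverges because $\langle b,e\rangle>0$.

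For the other two cases let $\hat y_i$ be the fitted values and $r_i=y_i-\hat y_i$ the residuals. The $\hat y_i$ are bounded for $i\le h+1$. Hence $W=\sum_{i\le h+1}r_i=te_1+O(1)$, where $e_1$ is the first unit vector of $\mathbb R^q$. Differentiating (1) in $\alpha$, and along the rescalings of $\hat B$, gives

$$
\sum_iw_ir_i=0,\qquad\sum_iw_i\langle r_i,\hat B^\top x_i\rangle=\tfrac12\lambda\|\hat B\|_{l_1}\ge0.\tag{A7}
$$

If $w>0$ and $w'=0$, the first equation forces $W=0$, which is impossible.

If $w>0$ and $w'>0$, it shows that the fitted value at $x_*$ is $\hat y_*=y_*+\{w/(kw')\}W$. Together the relations in (A7) give $\sum_iw_i\langle r_i,\hat y_i-\hat y_*\rangle\ge0$. The last $k$ terms of this sum vanish, so

$$
\sum_{i\le h+1}\langle r_i,\hat y_i\rangle\ge\langle W,\hat y_*\rangle\ge\langle W,y_*\rangle=t^2\langle b_t,e\rangle+O(t).
$$

The left side is $O(t)$, which is again a contradiction.

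(ii) The upper bound follows from (i). For the lower bound let $m=\lfloor\varepsilon n\rfloor$ with $0<\varepsilon<1/5$, and suppose that a retained observation escapes. Use Step 1 of the proof of Proposition 2, and let $H$ index the $h=n-m$ clean observations. The set $J\cap H$ has at least $r-m$ elements. For each of them (A4) gives

$$
\|S_i^H+V\|\ge n-2m'+1-(m-m')>n-2m .
$$

By Lemma 2(a), $\sum_{i\in H}\langle S_i^H,V\rangle^2\le\frac32h^2m^2$. Since $r-m$ is of order $n$, some $i\in J\cap H$ has $|\langle S_i^H,V\rangle|=O(n^{3/2})$. For this index Lemma 2(b) gives

$$
\|S_i^H+V\|^2\le h^2/2+m^2+o_P(n^2),
$$

uniformly in $H$ and $V$. The two bounds are incompatible, because

$$
(1-2\varepsilon)^2-(1-\varepsilon)^2/2-\varepsilon^2=(1-\varepsilon)(1-5\varepsilon)/2>0 .
$$

So, with probability tending to one, the retained observations are bounded over all replacements. As $\lambda>0$ is fixed, the estimates are bounded too. □

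**Lemma 1.** *Let $d\ge10$, $c=c_{d-1}$ and $s=(1-c^2)/2$. Let $v\in\mathbb R^d$ be a unit vector, let $V_0=cbv$ with $0\le b\le s/c$, and let $\theta$ be uniform on the unit sphere of $v^\perp$. If $\|g\|\le1$ and $\|g+V_0\|>1-s$, then $\eta=c+b\langle g,v\rangle$ is positive and*

$$
E\|g-\eta\theta\|<\eta^2+\|g\|^2 .
$$

**Proof of Lemma 1.** Positivity follows from $s<c^2$.

*Step 1: reduction.* Put $K=c^2/s^2=4c^2/(1-c^2)^2$, so that $K\le8$. Define $\vartheta$, $\kappa$ and $\epsilon$ by

$$
\langle g,v\rangle=c\vartheta,\qquad\kappa=b\vartheta,\qquad\|g\|^2=c^2(1-2\kappa+\epsilon).
$$

Then $\eta=c(1+\kappa)$ and $\|g+V_0\|^2=c^2(1+\epsilon+b^2)$. Since $(1-s)^2=c^2(1+1/K)$, the hypothesis reads $\epsilon+b^2>1/K$. In particular $\epsilon>0$. With $\nu=(\epsilon+\kappa^2)^{1/2}>0$ we have

$$
Q:=\eta^2+\|g\|^2=c^2(2+\nu^2).
$$

Let $T$ be one coordinate of $\theta$ in an orthonormal basis of $v^\perp$, and put $F(\sigma)=E(1-\sigma T)^{1/2}$. Then

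$$
E\|g-\eta\theta\|=Q^{1/2}F(\sigma),\qquad\sigma=2\eta(\|g\|^2-c^2\vartheta^2)^{1/2}/Q\in[0,1].
$$

We must show that $F(\sigma)<Q^{1/2}$. By Jensen's inequality $F\le1$, so we may assume $Q\le1$. Then $\nu^2\le c_9^{-2}-2$, which gives $\nu<0.252$.

Since $F(1)=\sqrt2\,c$ and $(1+\nu^2/2)^{1/2}\ge1+\nu^2/4-\nu^4/32$, it suffices to prove

$$
f(t):=\frac{F(\sqrt{1-t})}{F(1)}-1<\frac{\nu^2}{4}\Big(1-\frac{\nu^2}{8}\Big)\qquad\text{at }t=1-\sigma^2.\tag{A8}
$$

*Step 2: a bound on $t$.* We have $\nu^2=\epsilon+b^2\vartheta^2\ge\min(1,\vartheta^2)/K$. Since $\nu^2<1/8\le1/K$, it follows that $\vartheta^2\le K\nu^2$. Also $|\kappa|\le\nu$ and $|\kappa^2-\epsilon|\le\nu^2$. Therefore

$$
t=\frac{(4\kappa+\kappa^2-\epsilon)^2+4(1+\kappa)^2\vartheta^2}{(2+\nu^2)^2}\le\nu^2\,\frac{(4+\nu)^2+4K(1+\nu)^2}{4+4\nu^2}\le\nu^2M,
$$

where

$$
M=4+K+(2+2K)\nu-3\nu^2 .
$$

The last inequality holds because $(4+4\nu^2)M$ exceeds the preceding numerator by $3\nu^2+(8+8K)\nu^3-12\nu^4\ge0$.

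*Step 3: bounds on $f$.* The binomial series and the symmetry of $T$ give $F(\sigma)=1-\sum_{j\ge1}\varphi_j\sigma^{2j}$ with all $\varphi_j>0$. Thus

$$
\frac{f(t)}t=\frac1{F(1)}\sum_{j\ge1}\varphi_j\sum_{l=0}^{j-1}(1-t)^l
$$

is nonincreasing and convex on $(0,1]$. Its limit at zero is $-F'(1)/\{2F(1)\}$.

The variable $(1-T)/2$ has the beta distribution with both parameters $(d-2)/2$. Hence

$$
\frac{E(1-T)^{-1/2}}{E(1-T)^{1/2}}=1+\frac1{2(d-3)} .
$$

As $-2F'(1)=E(1-T)^{-1/2}-E(1-T)^{1/2}$, the limit at zero is $1/\{8(d-3)\}$. Consequently

$$
f(t)\le\frac{t}{8(d-3)},\qquad f(t)\le t\Big\{\frac{1-t}{8(d-3)}+tf(1)\Big\}.\tag{A9}
$$

*Step 4: verification of (A8).* For $d\ge12$ the first bound in (A9) gives $f(t)\le\nu^2M/72$. We need $M+\frac94\nu^2<18$. This holds because $K\le8$ makes the left side at most $12+18\nu$.

For $d=11$ we need $M+2\nu^2<16$. Here $K<7.4$, so the left side is less than $11.4+16.8\times0.252<16$.

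For $d=10$ we have $K<7.31$ and $56f(1)=56\{1287/(896\sqrt2)-1\}<0.88$. The second bound in (A9) gives $f(t)\le t(1-0.12t)/56$. This bound increases on $[0,4]$, which contains $\nu^2M$. So it suffices to show that

$$
M+1.75\nu^2-0.12\nu^2M^2<14 .
$$

If $M\le13.88$, this follows from $\nu<0.252$. Otherwise $0.12M^2>23.1$, and the left side is at most $11.31+16.62\nu-24.3\nu^2$. This quadratic increases on $[0,0.252]$ and is below $13.96$ at the right endpoint. □

**Lemma 2.** *Assume the Gaussian model and (4). For $H\subset\{1,\ldots,n\}$ with $h=|H|\ge2$, put $R_i=S_i^H$ and $\Delta_i=\|R_i\|^2-h(h-1)/2$ for $i\in H$.*

*(a) With probability tending to one, for every $H$ the matrix with rows $R_i^\top$ has left null space spanned by $\mathbf 1$, and its nonzero singular values lie in $[h/\sqrt6,\ h\sqrt{3/2}\,]$.*

*(b) $\max_H\max_{i\in H}|\Delta_i|=o_P(n^2)$.*

*(c) For nonrandom $H$, $\sum_{i\in H}\Delta_i^2=o_P(n^4)$, and the projection of $e$ onto the span of the $R_i$ has norm $o_P(1)$.*

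**Proof of Lemma 2.** Let $\zeta_i=(z_i-\mu)/\{\operatorname{tr}(\Sigma)\}^{1/2}$, and let $G$ be the Gram matrix of the $\zeta_i$. For a unit vector $a\in\mathbb R^n$, the variable $a^\top Ga$ is a convex combination of independent $\chi^2_1$ variables with coefficients at most $1/d_*$. Lemma 1 of Laurent & Massart (2000) gives, for $x>0$,

$$
\Pr\{|a^\top Ga-1|>2(x/d_*)^{1/2}+2x/d_*\}\le2\exp(-x).
$$

Take $x=(nd_*)^{1/2}$ and a union bound over a $1/4$-net of the unit sphere with at most $9^n$ points. This yields $\|G-I\|=o_P(1)$. We work on the event $\|G-I\|\le1/2$, on which $1\le\|\zeta_i-\zeta_j\|^2\le3$ for $i\ne j$.

(a) We have $R_i=\sum_{j\in H}\Lambda_{ij}\zeta_j$, where $\Lambda$ is the Laplacian of the complete graph on $H$ with edge weights $\|\zeta_i-\zeta_j\|^{-1}$. On $\mathbf 1^\perp$ its eigenvalues lie in $[h/\sqrt3,h]$. The eigenvalues of every principal submatrix of $G$ lie in $[1/2,3/2]$, and (a) follows.

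(b) For distinct $i,j,l$, the cosine $\langle u(z_i-z_j),u(z_i-z_l)\rangle$ is a Lipschitz function of the corresponding $3\times3$ submatrix of $G$. It equals $1/2$ at the identity. The number $\Delta_i$ is the sum of the deviations of these cosines from $1/2$ over ordered pairs $(j,l)$. Hence $|\Delta_i|\le Cn^2\|G-I\|$ for an absolute constant $C$.

(c) Every entry of $G-I$ has second moment at most $2/d_*$. The same Lipschitz bound therefore gives $\sum_i\Delta_i^2=O_P(n^5/d_*)=o_P(n^4)$. Finally, the $R_i$ lie in the span of the $\zeta_i$. The squared norm of the projection of $e$ onto that span is at most $2\sum_i\langle\zeta_i,e\rangle^2$, whose expectation is at most $2n/d_*$. □
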